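\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{On the Mind Change Complexity of AIXI}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
How often does an approximation to AIXI have to revise its decision?
Leike and Hutter showed that AIXI has limit-computable $\eps$-optimal policies,
which says only that the number of revisions is finite.
We prove upper and lower bounds on this number.
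With geometric discounting,
$\Theta(n/\eps)$ mind changes are sufficient and necessary
on histories of length $n$,
and so are $\log_2(n/\eps) \pm O(1)$ queries to the halting problem.
This holds for every universal Turing machine,
and for large $n$ the constants do not depend on the machine.
For any discount function with computable positive tail sums
the lower bounds remain the same,
and $O(n \log n/\eps)$ mind changes suffice.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Some incomputable questions can still be answered correctly in the long run:
a program proposes an answer, keeps working,
and retracts the answer when it finds a better one.
The fewer retractions it makes, the closer it comes to an ordinary algorithm.
How many are needed when the question is what an ideal agent should do next?

The standard model of such an agent is AIXI~\cite{Hut05}.
It maximizes expected discounted rewards under a \emph{universal mixture} $\xi$
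of all lower semicomputable environments.
Leike and Hutter~\cite{LH15b,LH18,Lei16} located AIXI in the arithmetical hierarchy.
Their main result is that, with the recursive value function,
there is an $\eps$-optimal policy with infinite horizon
that is \emph{limit computable} ($\Delta^0_2$).
They also constructed a particular universal machine
for which all $\eps$-optimal policies are $\Sigma^0_1$-hard when $\eps$ is small.
To our knowledge their upper bound has not been improved.
Wyeth and Hutter~\cite{WH25} prove that
a large class of value functions is lower semicomputable,
and note that this does not directly give a better policy bound.

The class $\Delta^0_2$ is large.
A limit computation may change its answer more often than
any computable function of the input,
and the corresponding oracle computation may ask equally many halting questions.
Counting \emph{mind changes}~\cite{Put65,Ers68} and \emph{oracle queries}~\cite{GM99}
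gives a finer scale.
In this paper we place $\eps$-optimal AIXI on that scale.

Let $\E$ be the set of percepts, and for histories of length $n$ put
\[
L := \frac{n \log_2 |\E|}{\eps}.
\]
Our main result is an $\eps$-optimal policy for AIXI
that can be limit computed with $O(L)$ mind changes under geometric discounting,
together with a proof that every $\eps$-optimal policy requires $\Omega(L)$.
The number of halting queries is therefore $\log_2 L$ up to an additive constant.
An unbounded effective horizon costs at most a factor $O(\log n)$ in mind changes.
Even under the weakest assumptions of Leike and Hutter
the number of mind changes is computably bounded.
Table~\ref{tab:results} lists the bounds.

\begin{table}[t]
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
 & Discounting & Mind changes & Halting queries \\
\hline
\cite{LH15b} & general & finite & finite \\
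\hline
Upper bound & general & computably bounded & computably bounded \\
Upper bound & regular & $\leq 100\, m L$ & $\leq \log_2 (mL) + 8$ \\
Lower bound & regular & $> L/4$ & $> \log_2 L - 2$
\end{tabular}
\end{center}
\caption{
The complexity of $\eps$-optimal AIXI
in the worst case over histories of length $n$,
for any universal mixture, rational $\eps \leq 1/2$, and all large $n$.
General means lower semicomputable;
regular means that the tail sums of the discount function are computable and positive.
If the tail sums halve every $H$ steps, as with geometric discounting,
then $m$ is the constant $\lceil \log_2 H \rceil + 1$.
Otherwise $m = \lfloor \log_2 n \rfloor + 1$.
}
\label{tab:results}
\end{table}

Bounds of this kind are known in algorithmic information theory.
To enumerate a list that contains the Kolmogorov complexity of an $n$-bit string,
one needs $n/a$ candidates, where $a$ depends on the universal machine~\cite{BBF06}.
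Approximations to the normalized information distance
oscillate unboundedly often~\cite{AMT17},
in fact $\Omega(n/\log n)$ times~\cite{BB20}.
Like the proof in \cite{BB20}, our lower bound plays a game against the approximation.
The additional difficulty is that a policy only has to name some good action,
so the mixture can avoid a mind change by keeping two actions tied.
We exclude this by adapting a prompting argument for Solomonoff prediction~\cite{Hou26}.

The upper bound starts from policy improvement~\cite{How60}
and from the familiar idea of replanning only after
some quantity has grown by a fixed factor~\cite{JOA10}.
The difficulty here is that the policy has to be $\eps$-optimal at all histories at once,
so each of the prefixes of a history can ask for its action to be changed.
We show how to share the changes among these requests.

\section{Preliminaries}
\label{sec:preliminaries}

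\subsection{General Reinforcement Learning}

All logarithms are to base $2$.
Let $\A$ be the set of \emph{actions} and $\E$ the set of \emph{percepts};
each percept carries a \emph{reward}.
A \emph{history} of length $|h| = n$ is a string $h = a_1 e_1 \ldots a_n e_n$.
The empty history is $\epsilon$,
and $r(h)$ is the last reward in $h$.
Every history counts as a prefix and as an extension of itself.
A \emph{policy} maps histories to actions.

We abbreviate $\nu(e_{1:n} \parallel a_{1:n})$ to $\nu(h)$.
An \emph{environment} is a lower semicomputable function $\nu \geq 0$ on histories with
\[
\nu(\epsilon) \leq 1
\qquad\text{and}\qquad
\sum_{e \in \E} \nu(hae) \leq \nu(h) \quad\text{for all $h$ and $a$}.
\]
These are the lower semicomputable chronological conditional semimeasures of \cite{LH15b}.
They have an effective enumeration $\kappa_1, \kappa_2, \ldots$~\cite[Sec.\ 5.10]{Hut05}:
$\kappa_i$ is lower semicomputable uniformly in $i$,
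and an index of an environment can be computed
from any program that approximates it from below.

A \emph{discount function} is a summable sequence $\gamma_1, \gamma_2, \ldots \geq 0$.
Its tail sums are $\Gamma_t := \sum_{i \geq t} \gamma_i$.

\begin{assumption}
\label{ass:basic}
The sets $\A$ and $\E$ are finite and have at least two elements each.
Rewards are computable numbers in $[0,1]$.
The discount function is lower semicomputable.
\end{assumption}

We call $\gamma$ \emph{regular} iff $t \mapsto \Gamma_t$ is computable and positive.
An integer $H \geq 1$ is a \emph{halving time} iff
$\Gamma_{t+H} \leq \Gamma_t/2$ for all $t$.
We also admit $H = \infty$ as a halving time of every discount function.
Geometric discounting with a computable factor is regular and has a finite halving time.

\subsection{The Agents AINU and AIXI}

Fix an environment $\nu$.
The \emph{unnormalized value} of a policy $\pi$ and the \emph{scale} of a history $h$ are
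\[
v^\pi(h) := \sum_g \gamma_{|g|}\, r(g)\, \nu(g)
\qquad\text{and}\qquad
N(h) := \Gamma_{|h|+1}\, \nu(h),
\]
where $g$ ranges over the proper extensions of $h$
in which all actions after $h$ are chosen by $\pi$.
The \emph{recursive value function} of \cite{LH15b} is
$W^\pi_\nu(h) := v^\pi(h)/N(h)$, taken to be $0$ if $N(h) = 0$.
Let $W^*_\nu(h)$ be its supremum over all policies,
and $W^*_\nu(ha)$ its supremum over the policies with $\pi(h) = a$.

\begin{definition}[$\eps$-Optimality]
A policy $\pi$ is \emph{$\eps$-optimal} for $\nu$ iff
$W^*_\nu(h) - W^\pi_\nu(h) < \eps$ for every history $h$.
An action $a$ is \emph{$\eps$-optimal at $h$} iff
$W^*_\nu(h) - W^*_\nu(ha) < \eps$.
\end{definition}

An $\eps$-optimal policy takes only $\eps$-optimal actions.
The converse fails, because losses at different time steps add up.
Our upper bounds produce $\eps$-optimal policies,
while our lower bounds already apply to $\eps$-optimal actions.

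Optimal policies for $\nu$ are called AINU,
and optimal policies for a universal mixture $\xi$ are called AIXI.
We use only two properties of $\xi$:
it is an environment,
and for each environment $\nu$ there is a $w_\nu > 0$ with $\xi \geq w_\nu \nu$.
Applied to uniformly random percepts, this gives a rational $w > 0$ with
\begin{equation}\label{eq:floor}
\xi(h) \geq w\, |\E|^{-|h|} \quad\text{for all } h.
\end{equation}

\subsection{Mind Changes and Halting Queries}

An \emph{anytime algorithm} is a total computable function $\varphi$
that maps a history $h$ and a stage $s \in \mathbb{N}$ to an action.
A \emph{mind change} on $h$ is a stage with $\varphi(h,s+1) \neq \varphi(h,s)$.
The algorithm \emph{limit computes} $\pi$ iff
$\lim_s \varphi(h,s) = \pi(h)$ for all $h$.
A \emph{halting query} asks whether a given program halts.
The following connection is standard in the theory of bounded queries~\cite{GM99}.

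\begin{lemma}[Mind Changes and Queries]
\label{lem:queries}
\begin{enumerate}[(i)]
\item If $\pi$ is limit computed with at most $F(h)$ mind changes on $h$,
where $F$ is computable and integer-valued,
then $\pi(h)$ can be computed with $\lceil \log(F(h)+1) \rceil$ halting queries.
\item Suppose a machine computes $\pi$ using halting queries,
and let $Q: \mathbb{N} \to \mathbb{N}$ be computable.
Then some anytime algorithm makes at most $2^{Q(|h|)}$ mind changes on every $h$,
and converges to $\pi(h)$ whenever the machine makes at most $Q(|h|)$ queries on $h$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Whether there are at least $j$ mind changes on $h$ is a halting query.
Find their number by binary search, then run the algorithm until all have occurred.

(ii) Start with a default action.
At stage $s$ simulate the machine for $s$ steps,
answering `yes' to a query iff the queried program halts within $s$ steps.
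If the simulation returns an action after at most $Q(|h|)$ queries,
accept it and output that action. Otherwise keep the previous output.
Two accepted simulations are either identical,
or they first differ at a query
that the earlier one answers with `no' and the later one with `yes'.
Hence their answer strings are lexicographically nondecreasing
and form a prefix-free set of at most $2^{Q(|h|)}$ strings.
This bounds the mind changes.
For large $s$ the simulation is the true run.
\end{proof}

\subsection{Approximations from Below}
\label{ssec:approximations}

We fix computable, nonnegative, rational approximations
$\gamma_{t,s}$, $r_s$, and $\psi(h,s)$
that are nondecreasing in $s$ and converge to $\gamma_t$, $r$, and $\nu(h)$.
For each $s$, the nonzero $\gamma_{t,s}$ are given as a finite list.
Put $\nu_s(h) := 0$ for $|h| > s$, and otherwise
\[
\nu_s(h) := \max \Big\{ \psi(h,s),\; \max_{a} \sum_e \nu_s(hae) \Big\}.
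\]
By backward induction $\nu_s \leq \nu_{s+1} \leq \nu$.
Thus each $\nu_s$ is an environment, and $\nu_s \to \nu$.

Define $\Gamma_{t,s}$, $N_s$, and $v^\pi_s$ from these approximations,
and let $c_s(g) := \gamma_{|g|,s}\, r_s(g)\, \nu_s(g)$ and $v^*_s := \max_\pi v^\pi_s$.
Then
\begin{align}
v^\pi_s(h) &= \sum_e \big( c_s(hae) + v^\pi_s(hae) \big)
  &&\text{for } a = \pi(h), \label{eq:bellman} \\
N_s(h) &\geq \sum_e \big( c_s(hae) + N_s(hae) \big)
  &&\text{for all } a. \label{eq:scale}
\end{align}
The values $v^\pi_s$ vanish at lengths $\geq s$,
so $0 \leq v^\pi_s \leq N_s \leq N$,
and backward induction finds a policy that attains $v^*_s$ at all histories.
By monotone convergence $v^\pi_s \nearrow v^\pi$ and $N_s \nearrow N$.

If $N(g) > 0$, let $N^\circ(g)$ be the first nonzero term of $N_0(g), N_1(g), \ldots$.
The \emph{range} of a history $h$ is
\[
\ell(h) := \max_g\, \log \frac{2N(g)}{N^\circ(g)},
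\]
where $g$ runs over the prefixes of $h$ with $N(g) > 0$.
If there are none, then $\ell(h) := 0$.

\section{The Mind Change Complexity of AINU and AIXI}
\label{sec:mind-changes}

\subsection{Upper Bounds}
\label{ssec:upper}

We maintain a policy and improve it only when it is visibly far from optimal.
No improvement lowers the value of any history,
so each history can trigger only $O(\ell/\eps)$ of them.
If each improvement replanned the whole future,
a history of length $n$ could be affected by all of its prefixes,
and the resulting bound would be $O(n\ell/\eps)$.
To avoid the factor $n$ we replan only where the loss exceeds a threshold.
This is still wasteful for histories whose loss is just above the threshold,
so we vary the threshold to keep any one history from being in that position too often.

Fix a rational $\eps \in (0,1]$ and a halving time $H$, and put $\theta := \eps/4$.
The \emph{cuts} are $0, H, 2H, \ldots$ if $H < \infty$,
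and $0, 1, 2, 4, 8, \ldots$ if $H = \infty$.
For a length $n$, let $T \leq n < T'$ be the adjacent cuts, and put
\[
D(n) := T' - T,
\qquad
m(n) := \lceil \log D(n) \rceil + 1.
\]
If $H < \infty$, then $D(n) = H$.
If $H = \infty$ and $n \geq 1$, then $D(n) \leq n$ and $m(n) = \lfloor \log n \rfloor + 1$.

A \emph{block} consists of a history of length $T$
and all its extensions of length less than $T'$.
The numbers $D$ and $m$ are constant on a block, and so are
\[
\delta := \frac{\theta}{2m}
\qquad\text{and}\qquad
p := 2^{-(m-1)} \leq \frac1D.
\]
A block has at most $(|\A||\E|)^D$ members.

At any moment the algorithm has a current stage $s$ and a current policy $\pi$,
and we write $v$ for $v^\pi_s$.
Let $b(h)$ be the largest value at $h$ that can be reached
by changing $\pi$ only inside the block of $h$.
Thus
\begin{equation}\label{eq:block}
b(h) = \max_a \sum_e \big( c_s(hae) + b(hae) \big),
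\end{equation}
where $b(hae)$ is to be read as $v(hae)$ if $hae$ is outside the block.
The \emph{deficit} of $h$ is $\Delta(h) := b(h) - v(h)$.
There are two kinds of \emph{updates}.

\begin{description}
\item[Repair at $h$.]
This is enabled if $\Delta(h) > \theta N_s(h)$.
Choose a \emph{level} $i \in \{0, \ldots, m-1\}$ by the rule below.
An extension $g$ of $h$ in the same block is \emph{touched} iff
$\Delta(g) > i \delta N_s(g)$.
Simultaneously for all touched $g$,
set $\pi(g)$ to an action that attains the maximum in \eqref{eq:block} for $g$.

\item[Reset at $h$.]
This is enabled if $H = \infty$, $|h| \in \{1, 2, 4, \ldots\}$,
and $v^*_s(h) - v(h) > \theta N_s(h)$.
On all extensions of $h$ of length less than $s$,
replace $\pi$ by a policy that attains $v^*_s$ everywhere.
\end{description}

A touch of $g$ is \emph{productive} iff
$\Delta(g) > (i+1)\delta N_s(g)$ before the repair,
and \emph{wasteful} otherwise.
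Every history carries a \emph{weight}, initially $1$.
A repair at $h$ divides the weight of each extension of $h$ in the block by $1 + p/2$.
In addition, a wasteful touch multiplies the weight by $3/2$
and a productive touch multiplies it by $1/2$.
We choose the level that minimizes the resulting total weight of the block.

The algorithm starts with a constant policy.
In stage $s = 0, 1, 2, \ldots$ it performs enabled updates until none is left,
resolving all remaining choices in a fixed computable way.
Let $\pi_s$ be the policy at the end of stage $s$.
Updates in stage $s$ are enabled only at the finitely many histories of length less than $s$,
and each update is a finite computation with rational numbers.

\begin{lemma}[Updates Are Improvements]
\label{lem:improvement}
No update lowers $v$ at any history.
An update at $h$ raises $v(h)$ by at least $\theta N_s(h)/2$.
A productive touch of $g$ raises $v(g)$ by at least $\delta N_s(g)$.
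\end{lemma}
\begin{proof}
Consider a repair at $h$ with level $i$, and let $v'$ be the value afterwards.
The repair does not change $b$ on this block.
We show by backward induction that
\[
v'(g) \geq v(g)
\qquad\text{and}\qquad
b(g) - v'(g) \leq i \delta N_s(g)
\]
for all extensions $g$ of $h$ in the block.
Both statements hold at the next cut,
where values are unchanged and $b$ is read as $v$.
If $g$ is not touched, it keeps its action,
so $v'(g) \geq v(g)$ by \eqref{eq:bellman} and the induction hypothesis.
Its deficit was already at most $i \delta N_s(g)$.
If $g$ is touched and receives action $a$, then by
\eqref{eq:bellman}, \eqref{eq:block}, and \eqref{eq:scale},
\[
b(g) - v'(g)
= \sum_e \big( b(gae) - v'(gae) \big)
\leq i \delta N_s(g)
< b(g) - v(g).
\]
This completes the induction.
The claimed gains follow, the one at $h$ because $i\delta < \theta/2$.

A reset at $h$ raises $v$ to $v^*_s$ on all extensions of $h$,
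and gains more than $\theta N_s(h)$ at $h$.
For both kinds of update, the only other values affected are those of prefixes of $h$,
and these do not decrease by \eqref{eq:bellman}.
\end{proof}

\begin{lemma}[Large Gains Are Rare]
\label{lem:gains}
If $N_s(h) > 0$, then the number of updates at $h$ in stage $s$ and later is at most
\[
\frac{16}{\eps} \log \frac{2N(h)}{N_s(h)}.
\]
In total there are at most $16\,\ell(h)/\eps$ updates at $h$
and at most $16\, m(|h|)\,\ell(h)/\eps$ productive touches of $h$.
\end{lemma}
\begin{proof}
Consider $v(h) + N_{s'}(h)$, where $s' \geq s$ is the current stage.
This quantity lies between $N_s(h)$ and $2N(h)$.
It does not decrease when the stage advances,
nor in an update, by Lemma~\ref{lem:improvement}.
Since $v(h) \leq N_{s'}(h)$,
a gain of $x N_{s'}(h)$ with $0 < x \leq 1$
multiplies it by at least $1 + x/2 \geq 2^{x/2}$.
Hence there are at most $(2/x) \log (2N(h)/N_s(h))$ such gains.
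Take $x = \theta/2$ for updates and $x = \delta$ for productive touches.
For the totals, note that $h$ is neither updated nor touched while $N_s(h) = 0$.
\end{proof}

In particular, every stage ends.
The action at $h$ changes only in updates at prefixes of $h$,
so the policies $\pi_s$ converge pointwise to a policy $\pi_\infty$.

\begin{lemma}[The Limit Is $\eps$-Optimal]
\label{lem:correct}
The policy $\pi_\infty$ is $\eps$-optimal for $\nu$.
\end{lemma}
\begin{proof}
Consider the end of stage $s$.
Put $R := v^*_s - v$, and let $\sigma$ attain $v^*_s$ everywhere.
Let $h$ have length $n$, let $T'$ be the first cut greater than $n$,
and let $G$ be the set of extensions of $h$ of length $T'$ that follow $\sigma$ after $h$.
Following $\sigma$ up to length $T'$ and $\pi_s$ afterwards
has value $v^*_s(h) - \sum_{g \in G} R(g)$ at $h$, and this is at most $b(h)$.
No repair is enabled, so
\begin{equation}\label{eq:loss}
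R(h) \leq \theta N(h) + \sum_{g \in G} R(g).
\end{equation}
Moreover, $\sum_{g \in G} \nu(g) \leq \nu(h)$.

If $H = \infty$, then $R(g) \leq \theta N(g)$ for $g \in G$ because no reset is enabled,
and so $R(h) \leq 2\theta N(h)$.
If $H < \infty$, we iterate \eqref{eq:loss} until the length exceeds $s$,
where $R$ vanishes. This gives
\[
R(h)
\leq \theta\, \nu(h) \Big( \Gamma_{n+1} + \sum_{j \geq 0} \Gamma_{T' + jH + 1} \Big)
\leq 3\theta N(h).
\]
In both cases every policy $\tau$ satisfies
$v^\tau_s(h) \leq v^{\pi_s}(h) + 3\theta N(h)$.

Now let $s \to \infty$. The left side tends to $v^\tau(h)$.
For each $k > n$, eventually $\pi_s$ and $\pi_\infty$ agree at all lengths below $k$,
and then their values at $h$ differ by at most $\Gamma_{k+1}$.
Hence $v^{\pi_s}(h) \to v^{\pi_\infty}(h)$,
and $W^*_\nu(h) - W^{\pi_\infty}_\nu(h) \leq 3\theta < \eps$.
\end{proof}

It remains to count the wasteful touches.
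We compare our choice of level to an exponentially distributed one,
as used for randomized rent-or-buy problems~\cite{KMMO94}.
The total weight then serves as a pessimistic estimator~\cite{Rag88}.

\begin{lemma}[Weights Stay Bounded]
\label{lem:weights}
The total weight of a block never increases.
\end{lemma}
\begin{proof}
Suppose that a repair at $h$ picked level $i$ with probability $p_i$,
where $p_0 := p$ and $p_i := 2^{i-1} p$ for $1 \leq i \leq m-1$.
These numbers sum to $1$, and $p_j = \sum_{i<j} p_i$ for $j \geq 1$.

Fix an extension $g$ of $h$ in the block,
and consider the factor $3/2$, $1/2$, or $1$ that it receives from being touched or not.
If no level touches $g$ wastefully, this factor is at most $1$.
Otherwise exactly one level $j$ does.
All levels below $j$ then touch $g$ productively,
and the levels above $j$ do not touch it.
The expected factor is
\[
1 + \frac{p_j}{2} - \frac12 \sum_{i<j} p_i \leq 1 + \frac p2.
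\]
After division by $1 + p/2$, the expected new weight of $g$ is at most its old weight.
Summing over $g$ shows that some level does not increase the total weight,
and the algorithm chooses a best level.
\end{proof}

\begin{theorem}[Mind Changes of $\eps$-Optimal AINU]
\label{thm:upper}
For every environment $\nu$,
every lower semicomputable discount function with halving time $H \leq \infty$,
and every rational $\eps \in (0,1]$,
the anytime algorithm $\varphi(h,s) := \pi_s(h)$
limit computes an $\eps$-optimal policy for $\nu$.
On a history $h$ of length $n$, its number of mind changes is at most
\begin{equation}\label{eq:upper}
\frac{96\, m(n)\, \ell(h)}{\eps} + 2 D(n) \log (|\A||\E|).
\end{equation}
\end{theorem}
\begin{proof}
The first claim is Lemma~\ref{lem:correct}.
Let $X$ and $Y$ be the numbers of wasteful and productive touches of $h$,
and let $Z$ be the number of repairs at prefixes of $h$ that lie in its block.
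There are at most $D$ such prefixes and $pD \leq 1$, so Lemma~\ref{lem:gains} gives
\[
Y \leq 16\, m\, \ell(h)/\eps
\qquad\text{and}\qquad
pZ \leq 16\, \ell(h)/\eps.
\]
By Lemma~\ref{lem:weights}, the final weight of $h$ satisfies
\[
(3/2)^X\, 2^{-Y} (1 + p/2)^{-Z} \leq (|\A||\E|)^D.
\]
Since $\log(3/2) > 1/2$ and $\log(1 + p/2) \leq p$, we obtain
\[
X + Y
\leq 3Y + 2pZ + 2D \log (|\A||\E|)
\leq 80\, m\, \ell(h)/\eps + 2D \log (|\A||\E|).
\]
Any other change of the action at $h$ comes from a reset.
Resets occur only if $H = \infty$, and then at no more than $m$ prefixes of $h$.
By Lemma~\ref{lem:gains} they add at most $16\, m\, \ell(h)/\eps$ changes.
\end{proof}

Theorem~\ref{thm:upper} contains the limit computability result of \cite{LH15b}.
For AIXI we can bound the range explicitly.
Recall that $L = n \log|\E| / \eps$.

\begin{corollary}[Mind Changes of $\eps$-Optimal AIXI]
\label{cor:upper}
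For every universal mixture $\xi$ and every rational $\eps \in (0,1]$,
there are a computable $F: \mathbb{N} \to \mathbb{N}$ and an $\eps$-optimal policy for $\xi$
that is limit computed with at most $F(n)$ mind changes on histories of length $n$.
If $\gamma$ is regular, then for all large $n$
\[
F(n) \leq 100\, m(n)\, L.
\]
This is $O(n/\eps)$ if there is a finite halving time, and $O(n \log n/\eps)$ otherwise.
\end{corollary}
\begin{proof}
If all $\Gamma_t$ are positive, then $N^\circ$ is total and computable by \eqref{eq:floor}.
As $N \leq \Gamma_1$, the range has a computable upper bound.
If some $\Gamma_t$ is zero, then $N(g) > 0$ for only finitely many $g$,
and the range is bounded.
In both cases \eqref{eq:upper} yields a computable $F$.

For regular $\gamma$ we choose the approximations more carefully.
By \eqref{eq:floor} we may assume $\psi(h,s) \geq w |\E|^{-|h|}$ for all $s$.
By passing to a computable subsequence of the approximations to $\gamma$,
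we may also assume
\begin{equation}\label{eq:speedup}
\Gamma_{t,s} \geq \Gamma_t/2 \quad\text{for all } t \leq s+1.
\end{equation}
Then $N_s(g) = 0$ for $s < |g|$,
and $N_s(g) \geq \frac12 w |\E|^{-|g|} N(g)$ for $s \geq |g|$.
Therefore $\ell(h) \leq n \log|\E| + \log(4/w)$ whenever $|h| = n$.
With this bound, \eqref{eq:upper} becomes
a computable expression of size $(96 + o(1))\, m(n) L$,
because $D(n) = o(n\, m(n))$ for both finite and infinite $H$.
\end{proof}

\subsection{Lower Bounds}
\label{ssec:lower}

We now show that linearly many mind changes are unavoidable,
whatever the universal mixture.
In this subsection $\gamma$ is regular,
$\alpha$ and $\beta$ are two distinct actions,
and $\E$ contains percepts $e^0$ and $e^1$ with rewards $0$ and $1$.

Dominance gives an environment of our choice only a small share of $\xi$,
and the rest of the mixture could cancel its influence.
We first find histories at which that share is close to one.
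The method is to compare $\xi$ with an environment that proceeds in rounds,
and to use that the ratio of the two cannot fall below a positive constant.
Hou~\cite{Hou26} uses this comparison
to prompt Solomonoff's predictor towards a computable target,
and credits Genewein et al.\ with an earlier argument using independent blocks.
We need a version for semicomputable targets
in which one history and one constant serve all targets.
This allows the target to depend on the constant.

Let $f_1, f_2, \ldots$ be an effective enumeration of the partial computable functions
that map a history and a natural number to a pair of positive integers.
Encode a pair $(j,n)$ over $\{\alpha, \beta\}$
by writing both numbers in binary with every digit doubled,
and ending each number with $\alpha\beta$.
This code is prefix-free.
The \emph{prompt} $z_{j,n}$ is the history
whose actions spell the code of $(j,n)$ and whose percepts are all $e^0$.
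For fixed $j$ it has length $O(\log n)$.

\begin{lemma}[Prompting the Universal Mixture]
\label{lem:prompt}
For every $\eta > 0$ there are a history $y$ and a rational $B > 0$
with $\xi(y) < (1+\eta) B$ such that the following holds.
Whenever $f_j(y z_{j,n}, n) = (k,i)$, we have
\[
\xi(y\, z_{j,n}\, x) \geq B\, \kappa_i(x)
\quad\text{for all histories $x$ of length $k$}.
\]
\end{lemma}
\begin{proof}
We define an environment $\rho$ and a set of \emph{checkpoints} recursively.
The empty history is a checkpoint, and $\rho(\epsilon) := 1$.
Let $y$ be a checkpoint.
For each prefix $z$ of a prompt, put $\rho(yz) := \rho(y)$.
If $f_j(y z_{j,n}, n)$ halts with output $(k,i)$, put
\[
\rho(y\, z_{j,n}\, x) := \rho(y)\, \kappa_i(x) \quad\text{for } 1 \leq |x| \leq k,
\]
and declare these histories to be checkpoints when $|x| = k$.
Elsewhere $\rho$ is zero.

Since the code is prefix-free, each history is parsed in at most one way.
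The semimeasure inequality holds inside prompts, where only one percept is possible,
and it is inherited from $\kappa_i$ after them.
To approximate $\rho(h)$ from below,
output $0$ until the computations needed to parse $h$ have halted,
and then approximate the resulting finite product.
So $\rho$ is an environment.

Let $\lambda$ be the infimum of $\xi(y)/\rho(y)$ over the checkpoints with $\rho(y) > 0$.
Then $0 < w_\rho \leq \lambda \leq 1$.
Choose such a checkpoint $y$ with $\xi(y) < (1+\eta)\lambda\rho(y)$,
and a rational $B$ with $\xi(y)/(1+\eta) < B < \lambda\rho(y)$.
The histories $y z_{j,n} x$ in the statement are checkpoints, hence
\[
\xi(y z_{j,n} x) \geq \lambda \rho(y) \kappa_i(x) \geq B \kappa_i(x).
\qedhere
\]
\end{proof}

\begin{theorem}[Every $\eps$-Optimal AIXI Needs Linearly Many Mind Changes]
\label{thm:lower}
Let $\xi$ be any universal mixture, let $0 < \eps < 1$, and let
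\[
0 < c < \frac{\log |\E|}{\log \frac{1+\eps}{1-\eps}}.
\]
For every anytime algorithm $\varphi$ and all sufficiently large $n$,
there is a history $h$ of length $n$ on which $\varphi$
either makes more than $cn$ mind changes
or converges to an action that is not $\eps$-optimal at $h$ for $\xi$.
\end{theorem}

The idea is to place two hypotheses at a history.
One rewards the action $\alpha$, and the other rewards all other actions.
Whenever $\varphi$ agrees with the heavier hypothesis, we make the other one heavier.
We start from an exponentially small mass, so we can do this linearly often.
The mixture can interfere by adding mass of its own,
in which case we move to another history.
Lemma~\ref{lem:prompt} leaves it too little spare mass to keep interfering.

\begin{proof}
Choose a rational $\eps' \in (\eps, 1)$ such that
$q := (1+\eps')/(1-\eps')$ satisfies $c < \log|\E| / \log q$.
Choose a rational $\zeta \in (0,1)$ with
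\begin{equation}\label{eq:zeta}
\frac{(1-\zeta)(1+\eps')}{1+\zeta} \geq 1 + \eps.
\end{equation}
Let $y$ and $B$ be given by Lemma~\ref{lem:prompt} for $\eta := \zeta/4$.

\emph{The environment.}
Given a history $h_0$ and a number $n > |h_0|$, we construct an environment $\kappa$.
Put $d := n - |h_0|$.
Since $\gamma$ is regular, we can compute a $k' \geq 1$ with
$\Gamma_{n+k'+1} \leq \zeta\, \Gamma_{n+1}$.
The \emph{candidates} are the $|\E|^d$ histories $h = h_0 x$
in which $x$ has length $d$ and all actions in $x$ are $\alpha$.

For each candidate $h = h_0 x$ we define
deterministic environments $\mu_{h,+}$ and $\mu_{h,-}$.
In the first $d$ steps both emit the percepts of $x$, whatever the actions.
If action number $d+1$ is $\alpha$,
then from that step on $\mu_{h,+}$ emits $e^1$ and $\mu_{h,-}$ emits $e^0$.
If it is any other action, then $\mu_{h,+}$ emits $e^0$ and $\mu_{h,-}$ emits $e^1$.
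We set
\[
\kappa := \sum_h \big( M_{h,+}\, \mu_{h,+} + M_{h,-}\, \mu_{h,-} \big),
\]
where the masses $M_{h,\pm}$ start at $0$ and are raised by the procedure below.
Write $M_h := M_{h,+} + M_{h,-}$.
If $M_{h,+} > M_{h,-}$, the only \emph{favored} action at $h$ is $\alpha$.
If $M_{h,-} > M_{h,+}$, the favored actions are all actions except $\alpha$.

\begin{enumerate}
\item Take an unused candidate $h$.
Choose its masses so that $M_h = |\E|^{-d}$ and $M_{h,+} = q M_{h,-}$.
\item For $s = 0, 1, 2, \ldots$ do the following.
  \begin{enumerate}[(a)]
  \item If $\xi_s(h) > (1+\zeta) B M_h$, \emph{abandon} $h$ and go to step 3.
  \item Otherwise, if $\varphi(h,s)$ is favored,
  then stop if $q M_h > 1/2$,
  and else multiply the smaller of the two masses by $q^2$.
  \end{enumerate}
\item Let $S$ be the total mass of the abandoned candidates.
If $S < 1/4$, return to step 1.
Otherwise set $M_{h',+} := 1 - S$ for an unused candidate $h'$, and stop.
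\end{enumerate}

A multiplication in step 2(b) multiplies $M_h$ by $q$
and exchanges the favored and the unfavored actions.
It leaves the ratio of the larger to the smaller mass equal to $q$.
So during step 2 the larger mass is always $(1+\eps') M_h/2$.
Until the final assignment in step 3, the total mass is below $1/4 + 1/2$.
Every used candidate has mass at least $|\E|^{-d}$,
so an unused candidate is always available.
The total mass never exceeds $1$, and thus $\kappa$ is an environment.

The construction is uniform in $h_0$ and $n$.
Hence there is a $j$ such that
$f_j(h_0, n) = (d + k', i)$ with $\kappa_i = \kappa$ whenever $n > |h_0|$.
Fix this $j$, let $n$ be large, and take $h_0 := y z_{j,n}$.
Then $d = n - O(\log n)$.
Let $h$ be a candidate, and extend it by any $k'$ actions
together with the percepts that $\mu_{h,+}$ gives in response to them.
By Lemma~\ref{lem:prompt}, this extension has $\xi$-mass at least $B M_{h,+}$,
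and so do all its prefixes.
The same holds with $-$ in place of $+$.
There are finitely many candidates, so the procedure has three possible outcomes.

\emph{It stops in step 3.}
The candidates have the same actions and all extend $y$, so
\[
\xi(y)
\geq \sum_h \xi(h)
\geq (1+\zeta) B S + B (1 - S)
\geq (1 + \zeta/4) B.
\]
This contradicts the choice of $y$ and $B$.

\emph{It stops in step 2(b).}
Say this happens at the candidate $h$ after $J$ multiplications there.
Then $q^{J+1} |\E|^{-d} > 1/2$.
We have seen $J+1$ outputs of $\varphi$ on $h$, at increasing stages,
that are alternately equal to $\alpha$ and different from $\alpha$.
The number of mind changes is therefore at least
\[
J > \frac{d \log|\E| - 1}{\log q} - 1,
\]
which exceeds $cn$ for all large $n$.

\emph{It stays in step 2 forever.}
Let $h$ be the current candidate.
Its masses change only finitely often.
For their final values we have $\xi(h) \leq (1+\zeta) B M_h$,
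and $\varphi(h,s)$ is unfavored for all large $s$.
If $\varphi(h,\cdot)$ does not converge, it makes infinitely many mind changes.
Otherwise let $a'$ be its limit, and let $a$ be a favored action.

Put $P := B (1+\eps') M_h / 2$.
Under any policy that takes $a$ at $h$,
the continuation with $k'$ rewards $1$ has $\xi$-mass at least $P$.
Under any policy that takes $a'$ at $h$,
the continuation with $k'$ rewards $0$ has $\xi$-mass at least $P$.
These $k'$ steps carry a discount of at least $(1-\zeta)\Gamma_{n+1}$,
and at each step the continuations of $h$ under a policy have total mass at most $\xi(h)$.
Thus
\[
W^*_\xi(ha) \geq \frac{(1-\zeta) P}{\xi(h)}
\qquad\text{and}\qquad
W^*_\xi(ha') \leq 1 - \frac{(1-\zeta) P}{\xi(h)}.
\]
With \eqref{eq:zeta} we conclude that
\[
W^*_\xi(h) - W^*_\xi(ha')
\geq \frac{(1-\zeta)(1+\eps')}{1+\zeta} - 1
\geq \eps,
\]
so $a'$ is not $\eps$-optimal at $h$.
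\end{proof}

\begin{corollary}[Lower Bound for $\eps$-Optimal AIXI]
\label{cor:lower}
Let $0 < \eps \leq 1/2$.
An anytime algorithm that limit computes an $\eps$-optimal policy for a universal mixture
makes, for all large $n$,
more than $L/4$ mind changes on some history of length $n$.
\end{corollary}
\begin{proof}
By convexity, $\log \frac{1+\eps}{1-\eps} \leq 2\eps \log 3 < 4\eps$.
So Theorem~\ref{thm:lower} applies with $c = \log|\E|/(4\eps)$.
\end{proof}

\section{Single Decisions vs.\ Whole Interactions}
\label{sec:queries}

An anytime algorithm never announces that its answer is final.
With a halting oracle we can commit to an action,
and the results of Section~\ref{sec:mind-changes} tell us how many queries this takes.
Throughout this section $\xi$ is any universal mixture,
$\gamma$ is regular, and $\eps \in (0,1/2]$ is rational.

\begin{corollary}[Queries for a Single Decision]
\label{cor:queries}
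Some $\eps$-optimal policy for $\xi$ can be computed
with at most $\log(m(n) L) + 8$ halting queries on histories of length $n$,
for all large $n$.
If the rewards $0$ and $1$ are available,
then every machine that computes an $\eps$-optimal policy for $\xi$ makes, for all large $n$,
more than $\log L - 2$ halting queries on some history of length $n$.
\end{corollary}
\begin{proof}
The upper bound follows from Corollary~\ref{cor:upper} and Lemma~\ref{lem:queries}~(i).

For the lower bound, choose a rational $c \geq \log|\E|/(4\eps)$
to which Theorem~\ref{thm:lower} applies.
Use Lemma~\ref{lem:queries}~(ii) with $Q(n) := \lfloor \log \max\{cn, 1\} \rfloor$.
For large $n$, the resulting anytime algorithm
makes at most $cn$ mind changes on histories of length $n$.
By Theorem~\ref{thm:lower}, on one of them it converges
to an action that is not $\eps$-optimal.
On that history the machine makes at least
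$Q(n) + 1 > \log(cn) \geq \log L - 2$ queries.
\end{proof}

So the query complexity is $(1 + o(1)) \log n$ for every regular discount function,
and it is determined up to an additive constant if there is a finite halving time.

These queries are spent mostly on finding the order of magnitude of $\xi(h)$.
An agent that sees the history grow can carry this information from one step to the next.
On average it then needs only a constant number of queries per step,
regardless of the horizon.

\begin{proposition}[Queries for a Whole Interaction]
\label{prop:amortized}
There is a machine that reads a history one cycle at a time
and outputs the actions of a fixed $\eps$-optimal policy for $\xi$,
such that on every history the first $n$ actions take at most
\[
n \left( \log \frac{|\E|}{\eps} + 8 \right) + O(1)
\]
halting queries in total.
\end{proposition}
\begin{proof}
We use the policy $\pi_\infty$ with the approximations from Corollary~\ref{cor:upper}.
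Let $k(h)$ be the least integer $k$ with $\xi(h) > 2^{-k}$.
This inequality is decided by one halting query, and $k(h)$ is nondecreasing along a history.
We find $k(h)$ by searching upwards from its previous value, initially $0$.
By \eqref{eq:floor}, the first $n$ searches take
at most $n + n \log|\E| + O(1)$ queries together.

Given $k(h)$, we find without queries a stage $s \geq |h|$ with
$\xi_s(h) > 2^{-k(h)} \geq \xi(h)/2$.
Then $N_s(h) \geq N(h)/4$ by \eqref{eq:speedup}.
By Lemma~\ref{lem:gains}, at most $48/\eps$ updates occur at $h$ from stage $s$ on.
Binary search finds their number with at most $\log(1/\eps) + 7$ queries.
We run the algorithm until all updates at $h$ have occurred.
The same was done earlier for the proper prefixes of $h$,
so the action at $h$ can no longer change and equals $\pi_\infty(h)$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

We asked how often an approximation to AIXI must revise an action.
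For geometric discounting the answer is $\Theta(n/\eps)$
(Corollaries~\ref{cor:upper} and~\ref{cor:lower}).
The two bounds have a common explanation.
The estimated probability of a history can double about $n \log|\E|$ times,
and in each doubling the preferred action can be overturned about $1/\eps$ times.
The universal machine only affects the length $n$ from which the bounds apply.
This is in contrast to the behavior of AIXI,
which depends heavily on the machine~\cite{LH15a}.
Theorem~\ref{thm:lower} also covers every $\eps < 1$,
so a constant number of mind changes is impossible at any nontrivial accuracy.

The lower bound uses that $\eps$-optimality is required at all histories,
including those that the policy would not produce itself.
A bound for all mixtures has to use this,
because of the dogmatic priors of \cite{LH15a}.
Indeed, given a computable policy $\pi$,
let $\nu$ agree with $\xi$ on the histories that follow $\pi$ and vanish elsewhere.
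Under $(1 - \eps/2)\nu + (\eps/2)\xi$,
the policy $\pi$ loses at most $\eps/2$ on its own histories.
Our upper bounds count revisions and queries,
and give no bound on the time until the last revision.

For regular discount functions without a finite halving time,
a factor of order $\log n$ separates our two bounds on mind changes.
We do not know whether a long horizon really requires it.

\end{document}
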